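\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Prob{{\mathbb P}}
\def\ii{{\mathrm i}}
\def\V{V_\beta(\phi,\R^d)}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Phaseless sampling with Hermite generators]{Phase retrieval and the critical sampling density in shift-invariant spaces generated by a Hermite function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of an $\R^d$-valued function, up to an orthogonal matrix, from samples of its Euclidean norm. The case $d=2$ is conjugate phase retrieval. The functions belong to a shift-invariant space with step size $\beta$ whose generator is a Hermite function of order $n$, or any real polynomial of degree $n$ times a Gaussian. We first show that every function in the space is determined by its norm on the line if and only if $d\le n+1$. We then prove that in this range the critical sampling density is $2d/\beta$, whatever the polynomial. Above this density, an arbitrarily small random perturbation of a separated set almost surely determines all functions in the space. Below it, the perturbed set almost surely fails, and every separated set fails once finitely many of its points are deleted. In particular, for every Hermite generator of positive order, conjugate phase retrieval needs no derivative samples and has critical density $4/\beta$.
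\end{abstract}

\maketitle

\section{Introduction}

A shift-invariant space consists of the linear combinations of equally spaced translates of one function, and it is the usual substitute for bandlimited functions in sampling theory \cite{AG01}. For a real-valued generator $\phi$, a step size $\beta>0$ and an integer $d\ge1$, we write
\begin{equation}\label{sis.def}
\V=\Big\{\sum_{k\in\Z}c_k\,\phi(\cdot-\beta k):\ c_k\in\R^d,\ \sup_k|c_k|<\infty\Big\}.
\end{equation}

Phase retrieval asks whether a signal can be recovered when only the magnitudes of its measurements are recorded \cite{BCE06}. The Euclidean norm does not distinguish $f$ from $Uf$ when $U$ is an orthogonal matrix. Following the framework of \cite{CCS22}, we call $\Gamma\subset\R$ a \emph{phaseless sampling set} for $\V$ if, for all $f,g\in\V$,
\[
|f(\gamma)|=|g(\gamma)|\ \text{ for all }\gamma\in\Gamma
\quad\Longrightarrow\quad
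g=Uf\ \text{ for some }U\in O(d).
\]
The case $d=1$ is sign retrieval. The case $d=2$ is \emph{conjugate phase retrieval}, the recovery of a complex-valued function up to a unimodular constant and conjugation, and $d=4$ covers quaternion-valued functions.

For $d=1$ the sampling rate is known in several spaces. Thakur treated bandlimited functions at twice the Nyquist rate \cite{Thakur11}. Gr\"ochenig proved that for a Gaussian generator every separated set of lower Beurling density greater than $2/\beta$ is a phaseless sampling set, and that this constant is sharp \cite{G20}. Romero extended the sufficient condition to totally positive generators of Gaussian type \cite{Romero21}. For a compactly supported generator only the nonseparable functions can be recovered \cite{CCSW20}.

Less is known for $d\ge2$. The results for compactly supported generators in \cite{CW23,LS19} necessarily exclude some signals. In the bandlimited and Gaussian spaces even the whole line fails, because nonreal zeros can be reflected \cite{G20,McDonald04}. The usual remedy is to add measurements of another kind, such as the magnitudes of derivatives, convolutions or differences \cite{CWX25,LLW21,McDonald04}.

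The work closest to ours is that of Chen and Cheng \cite{CC24}. For a Gaussian generator and coefficients with $kc_k$ bounded, they obtain conjugate phase retrieval from $|f|$ and $|f'|$ on a set of lower density greater than $2/\beta$. For a Hermite generator they again use both $|f|$ and $|f'|$, and their sampling set must have an accumulation point. This leaves three questions for Hermite generators: whether the derivative is needed, whether a discrete set can be enough, and what the optimal density is.

We answer these questions, in every dimension $d$, for all generators
\begin{equation}\label{phi.def}
\phi(x)=p(x)e^{-\lambda x^2},\qquad \lambda>0,\quad p\text{ a real polynomial of degree }n\ge0 .
\end{equation}
Theorem \ref{line.thm} shows that $|f|$ alone determines every $f\in\V$ if and only if $d\le n+1$. Thus the Gaussian is the only generator in \eqref{phi.def} for which conjugate phase retrieval fails. Our main results, Theorems \ref{above.thm} and \ref{below.thm}, identify the critical density when $d\le n+1$. Let $\Lambda$ be a separated set, and move its points independently and uniformly within a distance $\rho>0$, which may be arbitrarily small.
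\begin{itemize}
\item If $D^-(\Lambda)>2d/\beta$, then almost surely the perturbed set is a phaseless sampling set.
\item If $D^+(\Lambda)<2d/\beta$, then almost surely it is not. Moreover, $\Lambda$ itself fails after finitely many points are deleted.
\end{itemize}
The threshold does not depend on $p$ or $\lambda$. For $d=2$ it matches the count of $4M-6$ generic real measurements for conjugate phase retrieval in $\C^M$ \cite{EL20}.

Several ingredients come from earlier work. The periodicity of Gaussian shift-invariant functions in the imaginary direction is used in \cite{CC24,G20,GRS18}. For $d=2$, the Wronskian argument in Theorem \ref{line.thm} plays the part of McDonald's theorem \cite{McDonald04}, and Wronskians of such functions are used for another purpose in \cite{FP26}. Randomly perturbed sets appear in \cite{GLR23} for phase retrieval in Fock space. De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT26} combine truncation, a Remez inequality and Warren's bound on sign patterns to construct separated sets for short-time Fourier phase retrieval, with a constant that is not sharp. The proof of Theorem \ref{above.thm} has the same outline. To reach the exact constant, we need a quantitative form of Theorem \ref{line.thm} and a truncation whose error is small relative to the \emph{difference} of two Gram matrices, which can be far smaller than either of them.

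For Theorem \ref{below.thm} we write $f=u+v$ and $g=u-v$, as in \cite{CCS22}, and solve the infinitely many bilinear equations $u(\gamma)\cdot v(\gamma)=0$. Making $u$ or $v$ vanish at each point reaches only the density $2/\beta$. We reach $2d/\beta$ by letting the two factors take turns as the unknown, so that the system is linear up to a controlled remainder.

Section \ref{line.sec} treats phase retrieval on the whole line. Sections \ref{above.sec} and \ref{below.sec} treat sampling above and below the critical density. Two technical lemmas are proved in Appendices \ref{small.app} and \ref{interp.app}.

\smallskip
{\bf Notation}: A set $\Lambda\subset\R$ is separated if the distances between its points are bounded below by a positive number. Its Beurling densities are
\[
D^-(\Lambda)=\liminf_{r\to\infty}\inf_{x\in\R}\frac{\#(\Lambda\cap[x,x+r])}{r},\qquad
D^+(\Lambda)=\limsup_{r\to\infty}\sup_{x\in\R}\frac{\#(\Lambda\cap[x,x+r])}{r}.
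\]
Its \emph{random $\rho$-perturbation} is $\{x+\xi_x:x\in\Lambda\}$, where the $\xi_x$ are independent and uniform on $[-\rho,\rho]$. The space of real polynomials of degree at most $m$ is $\mathcal P_m$, and $\|q\|$ is the sum of the absolute values of the coefficients of $q$. For $q\in\mathcal P_{2n}$, both $|q(x)|$ and $\|q(\cdot+x)\|$ are at most $(1+|x|)^{2n}\|q\|$. For sequences $u$ and $v$, the matrix $u\otimes v$ has entries $u(k)v(l)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The generator $\phi$ is always as in \eqref{phi.def}.

\section{Phase retrieval in a shift-invariant space with a Hermite generator}\label{line.sec}

In this section we find the dimensions $d$ in which the norm of a function on the whole line determines the function.

\begin{thm}\label{line.thm}
The real line is a phaseless sampling set for $\V$ if and only if $d\le n+1$.
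\end{thm}

For $n=0$ this is the distinction between real and complex signals found in \cite{G20}. Each further degree of $p$ allows exactly one more dimension.

Replacing $f$ by $f(\cdot/s)$ changes $(\lambda,\beta,\Gamma)$ into $(\lambda/s^2,s\beta,s\Gamma)$, and it preserves $n$ and $\beta D^\pm(\Gamma)$. In all lemmas and proofs we therefore assume that $2\lambda\beta=1$, so that
\[
\phi(x-\beta k)=e^{-\lambda x^2}e^{-\beta k^2/2}\,p(x-\beta k)e^{kx}.
\]
Let $\mathcal S$ be the space of real sequences $u$ with $\sup_k|u(k)|e^{\beta k^2/2}<\infty$, and define the entire functions
\[
F_u(z)=\sum_{k\in\Z}u(k)p(z-\beta k)e^{kz},\qquad u\in\mathcal S .
\]
The elements of $\V$ are the functions $f=e^{-\lambda x^2}(F_{u_1},\dots,F_{u_d})$ with $u_i\in\mathcal S$. If $g$ corresponds in the same way to $v_1,\dots,v_d$, put
\begin{equation}\label{X.def}
X=\sum_{i=1}^d(u_i\otimes u_i-v_i\otimes v_i).
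\end{equation}
This matrix is symmetric and has rank at most $2d$. We have $|f(x)|^2-|g(x)|^2=e^{-2\lambda x^2}H_X(x)$, where
\begin{equation}\label{H.def}
H_X(z)=\sum_{k,l\in\Z}X(k,l)\,p_{k,l}(z)e^{(k+l)z},\qquad p_{k,l}(z)=p(z-\beta k)p(z-\beta l).
\end{equation}

To prove Theorem \ref{line.thm}, we need two elementary lemmas. We state them as inequalities for later use.

\begin{lem}\label{extract.lem}
Let $Q(z)=\sum_{m\in\Z}q_m(z)e^{mz}$, where the $q_m$ are complex polynomials of degree at most $2n$ and $\sum_m\|q_m\|e^{|m|x}<\infty$ for all $x>0$. Then, with $C$ depending only on $n$,
\[
|q_m(z)e^{mz}|\le C\max_{0\le\theta\le(4n+2)\pi}|Q(z+\ii\theta)|,\qquad m\in\Z,\ z\in\C .
\]
\end{lem}

\begin{proof}
Fix $\theta\in[0,2\pi]$. The polynomial $y\mapsto\sum_kq_k(z+\ii y)e^{k(z+\ii\theta)}$ has degree at most $2n$, and it equals $Q(z+\ii y)$ at $y=\theta+2\pi j$, $0\le j\le2n$. Lagrange interpolation bounds its value at $y=0$ by the right-hand side. Now take the $m$-th Fourier coefficient in $\theta$.
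\end{proof}

In particular $F_u$ determines $u$. Two sequences of vectors in $\R^d$ have the same Gram matrix exactly when they differ by an orthogonal matrix. Hence $X=0$ in \eqref{X.def} if and only if $g=Uf$ for some $U\in O(d)$.

\begin{lem}\label{moment.lem}
Let $m\in\Z$ and $q=\sum_{k+l=m}\alpha_kp_{k,l}$, where $(\alpha_k)$ decreases rapidly. Then, with $C$ depending only on $p$ and $\beta$,
\[
\Big|\sum_{k+l=m}\alpha_k(k-l)^{2a}\Big|\le C\,\|q(\cdot+\beta m/2)\|,\qquad 0\le a\le n .
\]
\end{lem}

\begin{proof}
The polynomial $p(y-t)p(y+t)$ is even in $t$, and its homogeneous part of highest degree is a nonzero multiple of $(y^2-t^2)^n$. It therefore equals $\sum_{a=0}^nP_a(y)t^{2a}$ with $\deg P_a=2n-2a$. The $P_a$ are linearly independent, and
\[
q(y+\beta m/2)=\sum_{a=0}^n(\beta/2)^{2a}P_a(y)\sum_{k+l=m}\alpha_k(k-l)^{2a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{line.thm}]
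Let $d\le n+1$ and suppose that $H_X=0$ on $\R$, and hence on $\C$. By the two lemmas,
\[
\sum_{k+l=m}X(k,l)(k-l)^a=0,\qquad m\in\Z,
\]
for even $a\le2n$. The same holds for odd $a$ by symmetry. Since $2l=m-(k-l)$, we obtain
\begin{equation}\label{jets.eq}
\sum_{k,l}X(k,l)\,l^ae^{(k+l)z}=0,\qquad 0\le a\le2n+1 .
\end{equation}
If $X$ has rank $r\ge1$, write $\sum_{k,l}X(k,l)e^{kz+l\zeta}=\sum_{s=1}^rA_s(z)B_s(\zeta)$, where the $A_s$ and the $B_s$ are two linearly independent families of entire functions. As $r\le2d\le2n+2$, \eqref{jets.eq} gives $\sum_sA_sB_s^{(a)}=0$ for $0\le a<r$. The Wronskian of $B_1,\dots,B_r$ does not vanish identically, so every $A_s$ is zero. This contradiction shows that $X=0$.

Now let $d\ge n+2$. Put $X(k,2n+2-k)=(-1)^k\binom{2n+2}{k}$ for $0\le k\le2n+2$, and let all other entries be zero. Then $H_X=0$, because $p_{k,2n+2-k}(z)$ is a polynomial of degree $2n$ in $k$. The matrix $X$ is symmetric. It consists of one diagonal entry and $n+1$ antidiagonal $2\times2$ blocks, so it has at most $n+2$ eigenvalues of each sign. Hence it has the form \eqref{X.def}, and $X\ne0$.
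\end{proof}

\section{Phaseless sampling above the critical density}\label{above.sec}

In this section we show that the line in Theorem \ref{line.thm} can be replaced by a discrete set of any density greater than $2d/\beta$.

\begin{thm}\label{above.thm}
Let $d\le n+1$, let $\Lambda$ be separated with $D^-(\Lambda)>2d/\beta$, and let $\rho>0$. Almost surely, the random $\rho$-perturbation of $\Lambda$ is a phaseless sampling set for $\V$, and it remains one after any finite subset is deleted.
\end{thm}

One realization of the set serves all functions in the space. For the proof we use the norms
\[
\|u\|_x^2=\sum_ku(k)^2e^{2kx},\qquad \|X\|_x^2=\sum_{k,l}X(k,l)^2e^{2(k+l)x},\qquad x\in\R .
\]
The first lemma says that, on an interval of length $2N$, a matrix of rank $r$ is described to high relative accuracy by about $2rN/\beta$ parameters.

\begin{lem}\label{trunc.lem}
Let $X\ne0$ be as in \eqref{X.def}, let $r=2d$ and $0<\varepsilon<1$, and put $L=2r/\beta+3r\varepsilon$. Let $\mathcal Y_N$ be the set of nonzero real symmetric matrices of rank at most $r$ that can be written as
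\begin{equation}\label{Y.form}
Y=\sum_{s,t=1}^{2r}b_{st}\,w_s\otimes w_t ,
\end{equation}
where $w_s$ is supported in $[0,a_s]$ for $s\le r$ and in $[-a_s,0]$ for $s>r$, and the integers $a_s\ge0$ satisfy $\sum_sa_s\le LN$. For infinitely many integers $N$ there is $Y\in\mathcal Y_N$ such that
\[
|H_X(x)-H_Y(x)|\le e^{-N^{3/2}}\|Y\|_x,\qquad |x|\le(1-\varepsilon)N .
\]
\end{lem}

\begin{proof}
Constants may depend on $X$ and $\varepsilon$. Let $\mathcal U\subset\mathcal S$ be the span of the rows of $X$, so that $X\in\mathcal U\otimes\mathcal U$. Let $\mathcal U_+$ and $\mathcal U_-$ be its restrictions to $k\ge0$ and $k<0$.

Fix a basis of $\mathcal U_+$. For a set $S$ of $\dim\mathcal U_+$ nonnegative integers, let $\Delta_S$ be the corresponding minor of the basis, with $\Delta_\emptyset=1$. Since $|\Delta_S|\le C\prod_{k\in S}e^{-\beta k^2/2}$,
\[
\Phi(N):=\max_S\Big(\log|\Delta_S|+N\sum_{k\in S}k\Big)\le C+\frac{rN^2}{2\beta}.
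\]
Choose a maximizer $S(N)$, and let $\sigma_+(N)$ be the sum of its elements. Then $\Phi(N+1)\ge\Phi(N)+\sigma_+(N)$. Define $\sigma_-(N)\ge0$ in the same way from the reflection of $\mathcal U_-$. Summation gives
\[
\sum_{j=0}^{N-1}\big(\sigma_+(j)+\sigma_-(j)\big)\le C+rN^2/\beta .
\]
Hence $\sigma_+(N)+\sigma_-(N)\le(2r/\beta+\varepsilon)N$ for infinitely many $N$. Fix such an $N$.

Write $S(N)=\{k_s\}$, and let $(e_s)$ be the basis of $\mathcal U_+$ with $e_s(k_t)=\delta_{st}$. By Cramer's rule and maximality, $|e_s(k)|\le e^{(k_s-k)N}$ for all $k\ge0$. Let $w_s$ be the restriction of $e_s$ to $[0,k_s+\varepsilon N]$, and put $Tu=\sum_su(k_s)w_s$ for $u\in\mathcal U_+$. If $|x|\le(1-\varepsilon)N$, then
\begin{align*}
\sum_k(1+|k|)^n|(u-Tu)(k)|e^{kx}
&\le\sum_s|u(k_s)|e^{k_sx}\sum_{j>\varepsilon N}(1+k_s+j)^ne^{-j\varepsilon N}\\
&\le CN^ne^{-\varepsilon^2N^2}\|u\|_x .
\end{align*}
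Define $T$ on $\mathcal U_-$ by reflection, and on $\mathcal U$ by adding the two parts. The same bound then holds on $\mathcal U$. The matrix $Y=(T\otimes T)X$ is symmetric, has rank at most $r$, and has the form \eqref{Y.form} with $\sum_sa_s\le(2r/\beta+\varepsilon+2r\varepsilon)N\le LN$.

Let $|x|\le(1-\varepsilon)N$. For $u\in\mathcal U$ with $\|u\|_x=1$, the last estimate and the support of $Tu$ give
\[
\|u-Tu\|_x+|F_u(x)-F_{Tu}(x)|\le N^Ce^{-\varepsilon^2N^2},\qquad |F_{Tu}(x)|\le N^C .
\]
Diagonalize $X=\sum_sb_s\,u_s\otimes u_s$ in a basis of $\mathcal U$ that is orthonormal for $\|\cdot\|_x$. Then $|b_s|\le\|X\|_x$, $H_X=\sum_sb_sF_{u_s}^2$ and $H_Y=\sum_sb_sF_{Tu_s}^2$. Therefore
\[
\|X-Y\|_x+|H_X(x)-H_Y(x)|\le N^Ce^{-\varepsilon^2N^2}\|X\|_x .
\]
For large $N$ this gives $\|Y\|_x\ge\|X\|_x/2>0$ and the required inequality.
\end{proof}

The second lemma is a quantitative form of Theorem \ref{line.thm}. Its proof is in Appendix \ref{small.app}.

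\begin{lem}\label{small.lem}
Let $L,\rho>0$, and let $N$ be large in terms of $p,\beta,L,\rho$. Let $Y\neq0$ be a real symmetric matrix of rank at most $2n+2$ supported in $[-LN,LN]^2$. Then for $|x_0|\le N$ the set
\[
\Sigma(Y)=\big\{x\in\R:\ |H_Y(x)|\le e^{-N^{3/2}}\|Y\|_x\big\}
\]
meets $[x_0-\rho,x_0+\rho]$ in a set of measure at most $N^{-3}$.
\end{lem}

We also recall Warren's bound.

\begin{lem}[{\cite[Theorem 3]{Warren68}}]\label{warren.lem}
Let $g_1,\dots,g_K$ be real polynomials of degree at most $\delta$ in $P\le K$ variables. As $y$ ranges over $\R^P$, the set $\{j:g_j(y)\le0\}$ takes at most $(4e\delta K/P)^P$ values.
\end{lem}

Warren counts patterns of strict signs. The form above follows by choosing one $y$ for each value and subtracting a small positive constant from every $g_j$.

\begin{proof}[Proof of Theorem \ref{above.thm}]
The set $\Lambda$ has countably many finite subsets, and deleting one does not change its density. It is therefore enough to prove the first assertion.

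With $r$ and $L$ as in Lemma \ref{trunc.lem}, choose $\varepsilon$ so small that $2(1-2\varepsilon)D^-(\Lambda)>L+3\varepsilon$. For large $N$, select $M=\lceil(L+2\varepsilon)N\rceil$ points of $\Lambda$ of absolute value at most $(1-2\varepsilon)N$. Their perturbations $\gamma_1,\dots,\gamma_M$ have absolute value at most $(1-\varepsilon)N$. Let $\mathcal E_N$ be the event that $\gamma_1,\dots,\gamma_M\in\Sigma(Y)$ for some $Y\in\mathcal Y_N$. If the perturbed set is not a phaseless sampling set, then some $H_X$ with $X\ne0$ vanishes on it, and $\mathcal E_N$ occurs infinitely often by Lemma \ref{trunc.lem}. By the Borel--Cantelli lemma, it remains to show that $\sum_N\Prob(\mathcal E_N)<\infty$.

We use the symmetrization of Vapnik and Chervonenkis \cite{VC71}, with $N$ copies of the sample. Let $\gamma_{j,t}$, $1\le j\le M$, $1\le t\le N$, be independent, with $\gamma_{j,t}$ distributed as $\gamma_j$. For a map $\sigma:\{1,\dots,M\}\to\{1,\dots,N\}$, let $\mathcal F_\sigma$ be the event that some $Y\in\mathcal Y_N$ satisfies
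\[
\gamma_{j,t}\in\Sigma(Y)\iff t=\sigma(j),\qquad\text{for all }j,t.
\]
All these events are projections of $\sigma$-compact sets, so they are measurable. Condition on the points $\gamma_{j,\sigma(j)}$. With probability $\Prob(\mathcal E_N)$ they lie in a common set $\Sigma(Y)$, and we then fix one such $Y$. Since $r\le2n+2$, Lemma \ref{small.lem} shows that the other points all avoid $\Sigma(Y)$ with probability at least $1-MN^{-2}/(2\rho)\ge1/2$. Thus
\[
\sum_\sigma\Prob(\mathcal F_\sigma)\ge\tfrac12N^M\,\Prob(\mathcal E_N).
\]

On the other hand, fix all the points $\gamma_{j,t}$. There are at most $(LN+1)^{2r}$ choices of the integers $a_s$ in \eqref{Y.form}. For each choice, the $MN$ quantities
\[
H_Y(\gamma_{j,t})^2-e^{-2N^{3/2}}\|Y\|_{\gamma_{j,t}}^2
\]
are polynomials of degree at most six in the $b_{st}$ and the entries of the $w_s$. There are at most $P=\lfloor(L+\varepsilon)N\rfloor$ of these variables. By Lemma \ref{warren.lem}, at most $(LN+1)^{2r}(CN)^P$ of the events $\mathcal F_\sigma$ occur. Consequently
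\[
\Prob(\mathcal E_N)\le2(LN+1)^{2r}C^PN^{P-M}\le C^NN^{-\varepsilon N},
\]
which is summable.
\end{proof}

\begin{remark}
Without the perturbation, no density condition independent of $p$ is sufficient. Given an integer $K\geq 1$, choose a nonzero $p$ in the span of $x^d,\dots,x^{d+K}$ such that the $\beta$-periodic function $\sum_k\phi(\cdot-\beta k)$ vanishes at $\beta j/K$ for $0\le j<K$. This function is nonzero by Lemma \ref{extract.lem}, and it vanishes on a lattice of density $K/\beta$. See \cite{UZ26} for other periodic obstructions.
\end{remark}

\begin{remark}
If $f$ is an $\R^d$-valued function in the Gaussian space, then $f^{(n)}$ has the same coefficients with respect to a generator \eqref{phi.def} of degree $n$. All our results therefore apply to the recovery of $f$ from the norm of a single derivative, which is possible for every $f$ exactly when $n\ge d-1$.
\end{remark}

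\section{Phaseless sampling below the critical density}\label{below.sec}

In this section we show that the constant in Theorem \ref{above.thm} cannot be lowered for any generator.

\begin{thm}\label{below.thm}
Let $d\le n+1$, and let $\Lambda$ be separated with $D^+(\Lambda)<2d/\beta$.
\begin{enumerate}
\item[(i)] There is a finite set $\Lambda_0$ such that $\Lambda\setminus\Lambda_0$ is not a phaseless sampling set for $\V$.
\item[(ii)] For every $\rho>0$, almost surely the random $\rho$-perturbation of $\Lambda$ is not a phaseless sampling set for $\V$.
\end{enumerate}
In both cases the two indistinguishable functions can be chosen with coefficients $O(e^{-ck^2})$.
\end{thm}

By the last assertion, the threshold is the same for square-summable coefficients. Call a phaseless sampling set \emph{robust} if it remains one after any finite subset is deleted. Theorem \ref{above.thm}, applied to a lattice with a small $\rho$, and Theorem \ref{below.thm}(i) give the following statement, which involves no randomness.

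\begin{cor}
If $d\le n+1$, the infimum of $D^+(\Gamma)$ over all separated robust phaseless sampling sets $\Gamma$ for $\V$ is $2d/\beta$.
\end{cor}

To prove Theorem \ref{below.thm}, we need a linear interpolation lemma. Fix $0<D<D'$ and $C_0,\rho>0$. We consider points $\gamma_j$, $j\in\Z$, with $|\gamma_j-j/D|\le C_0$, of one of two kinds:
\begin{enumerate}
\item[(S)] $\gamma_{j+1}-\gamma_j\ge\rho$ for all $j$;
\item[(R)] the $\gamma_j$ are independent, and each is uniform on an interval of length $2\rho$.
\end{enumerate}
Let $E_m$, $m\in\Z$, be nonzero subspaces of $\mathcal P_{2n}$. Define $\nu$, $\Theta$ and $\Omega$ by $\nu(0)=\Theta(0)=0$ and
\[
\nu(m+1)-\nu(m)=\dim E_m,\qquad \Theta(m+1)-\Theta(m)=\nu(m),\qquad \Omega=\Theta/D' .
\]
Define the integers $\mu_j$ and the weights $\omega_j$ by
\[
\nu(\mu_j)\le D'j/D<\nu(\mu_j+1),\qquad \omega_j=e^{\mu_j\gamma_j-\Omega(\mu_j)} .
\]
Finally, put $\br m=N_0+|m|$, where $N_0$ is a large parameter. In this section and in Appendix \ref{interp.app}, the constants $c$ and $C$ depend only on $p,\beta,D,D',C_0,\rho$. In particular they do not depend on $N_0$ or on the spaces $E_m$.

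The increments of $\nu$ lie between $1$ and $2n+1$. Hence
\begin{equation}\label{convex.eq}
\Theta(m)-\Theta(\mu)-(m-\mu)\nu(\mu)\ge\tfrac12(m-\mu)(m-\mu-1),\qquad m,\mu\in\Z,
\end{equation}
and $c|i-j|-C\le|\mu_i-\mu_j|\le C|i-j|$, with $\mu_0=0$. Since $|\gamma_j-\nu(\mu_j)/D'|\le C$, it follows from \eqref{convex.eq} that
\begin{equation}\label{local.eq}
e^{m\gamma_j-\Omega(m)}\le C\omega_j\,e^{-c(m-\mu_j)^2}.
\end{equation}

We call $J\subset\Z$ \emph{interpolating} if to all real data $(y_j)_{j\in J}$ with $|y_j|\le\br{\mu_j}^{4n+1}\omega_j$ one can assign polynomials $q_m\in E_m$, continuously for coordinatewise convergence, such that
\begin{equation}\label{interp.eq}
\|q_m\|\le\exp\big(\br m^{2/5}-\Omega(m)\big)
\quad\text{and}\quad
\sum_{m\in\Z}q_m(\gamma_j)e^{m\gamma_j}=y_j,\quad j\in J .
\end{equation}

\begin{lem}\label{interp.lem}
Let $N_0\ge C$.
\begin{enumerate}
\item[(a)] In case {\rm(R)}, the set $\Z$ is interpolating outside an event whose probability tends to zero as $N_0\to\infty$, uniformly in the spaces $E_m$.
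\item[(b)] In case {\rm(S)}, suppose that for all sufficiently large $|j|$,
\begin{equation}\label{near.eq}
\operatorname{dist}\big(q,E_m(\cdot+j/D)\big)\le|j|^{-1/2}\|q\|
\quad\text{if }|m-\mu_j|\le|j|^{1/2}\text{ and }q\in\mathcal P_{\dim E_m-1}.
\end{equation}
Then $\{j:|j|\ge j_0\}$ is interpolating for some $j_0$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{interp.app}.

\begin{proof}[Proof of Theorem \ref{below.thm}]
We first take $d\ge2$, and leave $d=1$ to Step 5. Choose $D^+(\Lambda)<D<D'<2d/\beta$. For a large integer $K$, cut the line into intervals of length $K/D$. Each contains fewer than $K$ points of $\Lambda$. Add points, keeping the set separated, until each contains exactly $K$, and number the points in increasing order. For (i), let $\gamma_j$ be these points, which are of type (S). For (ii), let $\gamma_j$ be their perturbations, which are of type (R).

\medskip
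\noindent\textbf{Step 1: Construct $d$ lattice paths and the spaces $E_m$.}
Let $s_0$ be a large integer and $N_0=s_0^4$. For $1\le i\le d$, put
\[
I_i=\bigcup_{s\ge s_0}\pm\big[s^4+is^2,\ s^4+2s^3-is^2\big].
\]
Define a path $(k_i(m),l_i(m))$, $m\in\Z$, with $k_i(0)=l_i(0)=0$ as follows. In passing from $m$ to $m+1$, increase $l_i$ by one if $[m,m+1]\subset I_i$, and otherwise increase $k_i$ by one. Then $k_i(m)+l_i(m)=m$. The endpoints of the intervals in $I_i$ are the \emph{corners} of the path. In each block $[s^4,(s+1)^4]$ with $s\ge s_0$, at least a fifth of the steps are of each kind. Therefore
\begin{equation}\label{compare.eq}
|k_i(m)|,\,|l_i(m)|\le|m|,\qquad \br m\le C\min\{\br{k_i(m)},\br{l_i(m)}\}.
\end{equation}

The function $t_i=k_i-l_i$ is odd. Across such a block it gains $(6+4i)s^2+4s+1$, and inside the block it stays above $t_i(s^4)-2s^3$. Thus $t_i(s^4)\sim(6+4i)s^3/3$, where asymptotic relations always refer to a fixed $N_0$. Since the sets $I_i$ are strictly nested, for large $m$ we have
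\begin{equation}\label{t.eq}
0<t_1(m)<\dots<t_d(m)=O(m^{3/4}).
\end{equation}

Say that $i$ is \emph{free} at $m$ if $|m-m'|>|m'|^{1/3}$ for every corner $m'$ of the $i$-th path. The excluded neighbourhoods of the corners of all $d$ paths are pairwise disjoint, and their union has density zero. As $d\ge2$, some $i$ is free at every $m$. Let $\mathcal A(m)$ be a maximal set of free indices for which the numbers $|t_i(m)|$ are distinct, and put
\[
\psi_{i,m}=p_{k_i(m),l_i(m)},\qquad E_m=\operatorname{span}\{\psi_{i,m}:i\in\mathcal A(m)\}.
\]
The Vandermonde determinant of the numbers $t_i(m)^2$, $i\in\mathcal A(m)$, is a nonzero integer, and $\#\mathcal A(m)\le n+1$. Lemma \ref{moment.lem} and Cramer's rule give
\begin{equation}\label{indep.eq}
\max_{i\in\mathcal A(m)}|\theta_i|\le\br m^C\Big\|\sum_{i\in\mathcal A(m)}\theta_i\psi_{i,m}\Big\|
\end{equation}
for all real $\theta_i$. By \eqref{t.eq}, $\dim E_m=d$ outside a set of density zero. Hence $\nu(m)\sim dm$ as $m\to\pm\infty$.

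We check \eqref{near.eq}. Let $|j|\to\infty$ and $|m-\mu_j|\le|j|^{1/2}$. Put $\kappa=\dim E_m$ and
\[
y=\frac jD-\frac{\beta m}2\sim\Big(1-\frac{\beta D'}{2d}\Big)\frac jD .
\]
The space $E_m(\cdot+j/D)$ is spanned by the polynomials $p(y+z-t)p(y+z+t)$ with $t=\beta t_i(m)/2=o(|y|)$. Substitute $z=yZ$ and $t^2=y^2\tau$, and divide by $y^{2n}$. The resulting polynomial in $(Z,\tau)$ converges to a nonzero multiple of $((1+Z)^2-\tau)^n$, and the $\kappa$ distinct nodes $\tau$ tend to zero. Its divided differences at these nodes converge to nonzero multiples of $(1+Z)^{2n-2a}$, $0\le a<\kappa$. The Wronskian of these powers does not vanish at $Z=0$. So for each $a<\kappa$ the space contains a polynomial $Z^a+\sum_{b\ge\kappa}O(1)Z^b$. Multiplied by $y^a$, this polynomial is within $O(1/|y|)$ of $z^a$. This proves \eqref{near.eq}.

\medskip
\noindent\textbf{Step 2: Split the weight $\Omega$ along each path.}
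Define $a_i,b_i:\Z\to\R$ by $a_i(0)=b_i(0)=0$ and
\[
a_i(k_i(m))+b_i(l_i(m))=\Omega(m),\qquad m\in\Z .
\]
In other words, each increment $\nu(m)/D'$ of $\Omega$ is assigned to the coordinate that moves. Since $\nu(m)\sim dm$ and $k_i(m)\sim l_i(m)\sim m/2$,
\begin{equation}\label{growth.eq}
a_i(k)\sim b_i(k)\sim\frac d{D'}k^2\quad\text{as }|k|\to\infty,\qquad\text{and}\qquad\frac d{D'}>\frac\beta2 .
\end{equation}
Off the path we have, for $h\ge1$,
\begin{equation}\label{defect.eq}
a_i(k_i(m)\pm h)+b_i(l_i(m)\mp h)\ge\Omega(m)+h^2/D' .
\end{equation}
Indeed, $a_i(k_i(m)+h)-a_i(k_i(m))$ is a sum of $h$ increments $\nu(j)/D'$ with distinct $j\ge m$, while $b_i(l_i(m))-b_i(l_i(m)-h)$ is a sum of $h$ increments with distinct $j<m$. The first sum exceeds the second by at least $(1+3+\dots+(2h-1))/D'$. The other choice of signs is symmetric.

\medskip
\noindent\textbf{Step 3: Make the bilinear system nearly linear.}
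Let $\mathcal K$ be the set of real arrays $\theta=(\theta_{i,m})_{m\in\Z,\,i\in\mathcal A(m)}$ with $|\theta_{i,m}|\le\exp(\br m^{1/2})$. It is convex, and compact in the product topology. For $\theta\in\mathcal K$ define sequences $\tilde u_i$ and $\tilde v_i$ by
\[
\begin{aligned}
\tilde u_i(k_i(m))&=\tilde v_i(l_i(m))=1&&\text{if $m$ is a corner of the $i$-th path},\\
\tilde u_i(k_i(m))&=\theta_{i,m}&&\text{if }i\in\mathcal A(m)\text{ and }m\notin I_i,\\
\tilde v_i(l_i(m))&=\theta_{i,m}&&\text{if }i\in\mathcal A(m)\text{ and }m\in I_i,
\end{aligned}
\]
with all other entries zero. By \eqref{compare.eq}, $|\tilde u_i(k)|$ and $|\tilde v_i(k)|$ are at most $\exp(C\br k^{1/2})$. By \eqref{growth.eq}, the sequences $u_i=\tilde u_ie^{-a_i}$ and $v_i=\tilde v_ie^{-b_i}$ lie in $\mathcal S$, and they still have Gaussian decay after multiplication by $e^{\beta k^2/2}$.

Consider the terms $u_i(k)v_i(l)p_{k,l}$ with $k+l=m$ in the product $F_{u_i}F_{v_i}$. The term on the path is $\theta_{i,m}\psi_{i,m}e^{-\Omega(m)}$ if $i\in\mathcal A(m)$. It is $\psi_{i,m}e^{-\Omega(m)}$ if $m$ is a corner of that path, and zero otherwise.

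The other terms have $(k,l)=(k_i(m)\pm h,l_i(m)\mp h)$ with $h\ge1$. They vanish unless $\br m<3h^3$. To see this, suppose that $m\notin I_i$. The two corners $m'$ adjacent to $m$ satisfy $l_i(m')=l_i(m)$ and $\br m\le3|m'|$. The index $i$ is not free within distance $|m'|^{1/3}$ of either of them. Hence $\tilde v_i(l_i(m)\pm h)=0$ for $1\le h\le(\br m/3)^{1/3}$. If $m\in I_i$, the same argument applies to $\tilde u_i$.

For a nonzero term off the path we thus have $\br k,\br l\le4h^3$, and \eqref{defect.eq} gives
\[
\|u_i(k)v_i(l)p_{k,l}\|\le\exp\big(Ch^{3/2}-h^2/D'-\Omega(m)\big).
\]
Summing over $h$ and $i$, we obtain
\begin{equation}\label{split.eq}
\sum_{i=1}^dF_{u_i}(z)F_{v_i}(z)=\sum_m\sum_{i\in\mathcal A(m)}\theta_{i,m}\psi_{i,m}(z)e^{mz-\Omega(m)}+\mathcal R_\theta(z),
\end{equation}
where $\mathcal R_\theta(z)=\sum_mr_m(z)e^{mz-\Omega(m)}$ with $r_m\in\mathcal P_{2n}$ and $\|r_m\|\le C\br m^{2n}$. By \eqref{local.eq},
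\begin{equation}\label{rem.eq}
|\mathcal R_\theta(\gamma_j)|\le C\br{\mu_j}^{4n}\omega_j,\qquad\theta\in\mathcal K .
\end{equation}
By dominated convergence, $\mathcal R_\theta(\gamma_j)$ is continuous in $\theta$.

\medskip
\noindent\textbf{Step 4: Find a fixed point.}
Let $J$ be the interpolating set given by Lemma \ref{interp.lem}, and let $j_*\in J$ be the index of one of the added points. For large $N_0$, \eqref{rem.eq} shows that the data
\[
y_j=\delta_{jj_*}\omega_j-\mathcal R_\theta(\gamma_j),\qquad j\in J,
\]
satisfy $|y_j|\le\br{\mu_j}^{4n+1}\omega_j$. Write the corresponding polynomials in \eqref{interp.eq} as
\[
q_m=e^{-\Omega(m)}\sum_{i\in\mathcal A(m)}\theta'_{i,m}\psi_{i,m}.
\]
By \eqref{indep.eq}, $|\theta'_{i,m}|\le\br m^C\exp(\br m^{2/5})\le\exp(\br m^{1/2})$ when $N_0$ is large. Thus $\theta\mapsto\theta'$ is a continuous map of $\mathcal K$ into itself, and it has a fixed point by the Schauder--Tychonoff theorem. At a fixed point, \eqref{split.eq} reads
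\[
\sum_{i=1}^dF_{u_i}(\gamma_j)F_{v_i}(\gamma_j)=\delta_{jj_*}\omega_j,\qquad j\in J .
\]
Put $f=e^{-\lambda x^2}(F_{u_i}+F_{v_i})_{i=1}^d$ and $g=e^{-\lambda x^2}(F_{u_i}-F_{v_i})_{i=1}^d$. Then $|f(\gamma_j)|=|g(\gamma_j)|$ for all $j\in J\setminus\{j_*\}$. The norms differ at $\gamma_{j_*}$, so $g$ is not of the form $Uf$.

In case (S), the set $J$ has finite complement, which proves (i). In case (R), we have $J=\Z$ outside an event whose probability tends to zero as $N_0\to\infty$, which proves (ii).

\medskip
\noindent\textbf{Step 5: Treat the case $d=1$.}
As in \cite{G20}, split $\Lambda$ into two sets of alternate points. Each has upper density less than $1/\beta$. Enlarge each of them as above, now with $D<D'<1/\beta$, and let $E_m$ be the span of $p(\cdot-\beta m)$. Then $\nu(m)=m$ and $\Omega(m)\sim m^2/(2D')$, where $1/(2D')>\beta/2$. Condition \eqref{near.eq} holds because $y=j/D-\beta m\sim(1-\beta D')j/D$ and $\|p(y+\cdot)/p(y)-1\|=O(1/|y|)$.

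Apply Lemma \ref{interp.lem} to each set, with data that are nonzero only at one added point. We obtain nonzero functions $F_u$ and $F_v$ with the required decay. Their product vanishes on $\Lambda$ with finitely many exceptions in case (S). In case (R) it vanishes on the whole perturbed set, with probability tending to one as $N_0\to\infty$. The functions $e^{-\lambda x^2}(F_u\pm F_v)$ complete the proof.
\end{proof}

\begin{remark}
We do not know whether the finite set $\Lambda_0$ in Theorem \ref{below.thm}(i) can always be taken empty. Our results also leave open the sets of density exactly $2d/\beta$, and they make no claim about stability under noise.
\end{remark}

\appendix

\section{Proof of Lemma \ref{small.lem}}\label{small.app}

Both appendices use the following form of Cartan's estimate. It is \cite[Chapter I, Theorem 11]{Levin80}, applied to $G(z_0+\cdot)/G(z_0)$ in the disc of radius $2R$.

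\begin{lem}\label{cartan.lem}
For each $R\ge1$ there is a constant $C$ with the following property. Let $G$ be entire and $T\ge1$. Suppose that $|G|\le e^T$ on $|z|\le12R$ and that $|G(z_0)|\ge e^{-T}$ for some $|z_0|\le R$. Then for $0<\eta\le1/2$ we have $|G(x)|\ge\eta^{CT}$ for all $x\in[-R,R]$ outside a set of measure at most $\eta$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{small.lem}]
Constants depend only on $p,\beta,L,\rho$. Let $Q$ be a trigonometric polynomial of degree at most $CN$, with supremum $\|Q\|_\infty$ on $\R$. We use two facts. First, by Bernstein's inequality, $|Q|\ge\|Q\|_\infty/2$ on some interval of length $c/N$. Second, by Lemma \ref{cartan.lem} with $T=CN$, on every interval $I$ of length $c/N$,
\begin{equation}\label{remez.eq}
\max_I|Q|\ge e^{-CN\log N}\|Q\|_\infty .
\end{equation}

Put $Z(k,l)=Y(k,l)e^{(k+l)x_0}$, and normalize $Y$ so that $\max|Z(k,l)|=1$. Let $r\le2n+2$ be its rank. Take any basis of the row space of $Z$, and choose columns $l_1,\dots,l_r$ that maximize the absolute value of its minor. By Cramer's rule the row space has a basis $b_1,\dots,b_r$ with $b_s(l_t)=\delta_{st}$ and $|b_s(l)|\le1$. Then $Z(k,l)=\sum_sZ(k,l_s)b_s(l)$. Define
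\[
A_s(x)=\sum_kZ(k,l_s)e^{\ii kx},\qquad B_s(x)=\sum_lb_s(l)e^{\ii lx}.
\]
By the normalization, $\max_s\|A_s\|_\infty\ge1/r$.

\medskip
\noindent\textbf{Step 1: Bound the Wronskians from below.}
Let $W_j$ be the Wronskian of $B_1,\dots,B_j$. We show by induction that $\|W_j\|_\infty\ge e^{-CN\log N}$ for $j\le r$. Clearly $\|W_1\|_\infty\ge1$. For $j\ge2$, take an interval $I$ of length $c/N$ on which $|W_{j-1}|\ge\|W_{j-1}\|_\infty/2$. On $I$, define functions $\alpha_s$ by
\[
\sum_{s<j}\alpha_sB_s^{(a)}=B_j^{(a)},\qquad0\le a\le j-2 .
\]
Differentiation shows that $\sum_{s<j}\alpha_s'B_s^{(a)}$ is zero for $a<j-2$ and equals $W_j/W_{j-1}$ for $a=j-2$. By Cramer's rule,
\[
|\alpha_s'|\le N^C\|W_j\|_\infty/\|W_{j-1}\|_\infty^2\quad\text{on }I .
\]
Fix $x_1\in I$. The trigonometric polynomial $B_j-\sum_{s<j}\alpha_s(x_1)B_s$ equals $\sum_{s<j}(\alpha_s-\alpha_s(x_1))B_s$ on $I$, so it obeys a bound of the same form there. Its coefficient of index $l_j$ is one. Now \eqref{remez.eq} gives $\|W_j\|_\infty\ge e^{-CN\log N}\|W_{j-1}\|_\infty^2$, which completes the induction.

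\medskip
\noindent\textbf{Step 2: Find a large moment.}
For $0\le a<r$ put
\[
K_a(x)=\sum_{s=1}^rA_s(x)B_s^{(a)}(x)=\ii^a\sum_m\Big(\sum_{k+l=m}Z(k,l)\,l^a\Big)e^{\ii mx}.
\]
On an interval of length $c/N$ where $|W_r|\ge\|W_r\|_\infty/2$, Cramer's rule gives $|A_s|\le e^{CN\log N}\max_a\|K_a\|_\infty$. By \eqref{remez.eq}, $\max_a\|K_a\|_\infty\ge e^{-CN\log N}$. So one of the inner sums has a lower bound of this form. Expand $l^a$ using $2l=m-(k-l)$. The odd moments in $k-l$ vanish by symmetry, and $a\le2n+1$. Hence there are $|m|\le2LN$ and $0\le a\le n$ with
\[
\Big|\sum_{k+l=m}Z(k,l)(k-l)^{2a}\Big|\ge e^{-CN\log N}.
\]

\medskip
\noindent\textbf{Step 3: Return to the real line.}
We have $H_Y(x_0+z)=\sum_mq_m(x_0+z)e^{mz}$ with $q_m=\sum_{k+l=m}Z(k,l)p_{k,l}$. Take $m$ from Step 2. Since $|x_0-\beta m/2|\le CN$, Lemma \ref{moment.lem} gives
\[
\max_{0\le x\le1}|q_m(x_0+x)|\ge e^{-CN\log N}.
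\]
By Lemma \ref{extract.lem}, $|H_Y(x_0+z_0)|\ge e^{-CN\log N}$ for some $|z_0|\le C$. On any fixed disc, $|H_Y(x_0+z)|\le e^{CN}$. Lemma \ref{cartan.lem} with $\eta=N^{-3}$ shows that $|H_Y(x)|\ge e^{-CN\log^2N}$ on $[x_0-\rho,x_0+\rho]$, outside a set of measure at most $N^{-3}$. As $\|Y\|_x\le e^{CN}$ on this interval, the lemma follows for large $N$.
\end{proof}

\section{Proof of Lemma \ref{interp.lem}}\label{interp.app}

We first solve a finite interpolation problem. Note that its weight is $\Theta/D$, which is more convex than $\Omega=\Theta/D'$.

\begin{lem}\label{peak.lem}
Let $R\ge C$ be an integer. There are $q_m\in E_m$, $|m|\le R$, with
\[
\|q_m\|\le\exp\big(R^{3/2}-\Theta(m)/D\big)
\quad\text{and}\quad
\sum_{|m|\le R}q_m(\gamma_t)e^{m\gamma_t}=\delta_{t0},\quad|t|\le R,
\]
in each of the following situations:
\begin{enumerate}
\item[(a)] in case {\rm(R)}, outside an event of probability at most $\exp(-R^{1/4})$;
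\item[(b)] in case {\rm(S)}, if $\operatorname{dist}(q,E_m)\le\exp(-R^{3/2})\|q\|$ for all $|m|\le R$ and $q\in\mathcal P_{\dim E_m-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal I$ be the set of integers in $[\nu(-R),\nu(R+1))$. It contains all $|t|\le R$, and $\#\mathcal I\le CR$. For $s\in\mathcal I$, define $m_s$ by $\nu(m_s)\le s<\nu(m_s+1)$. For each $m$, maximize the absolute value of the interpolation determinant of $E_m$ over the interval $[\nu(m)/D,\nu(m)/D+1]$. This gives points $y_s$ in that interval and a basis $\psi_s$ of $E_m$, both indexed by $\{s:m_s=m\}$, such that $\psi_s(y_t)=\delta_{st}$ and $|\psi_s|\le1$ on the interval. In particular $\|\psi_s\|\le R^C$.

For $z\in\C^{\mathcal I}$ define the matrix
\[
A(z)_{ts}=\psi_s(z_t)\exp\Big((m_s-m_t)z_t-\frac{\Theta(m_s)-\Theta(m_t)}D\Big),\qquad t,s\in\mathcal I,
\]
and put $G=\det A$. By \eqref{convex.eq}, the exponential factors are bounded when $\max_t|z_t-t/D|$ is bounded. For such $z$, the determinant $G(z)$ and all minors of $A(z)$ are at most $e^{CR\log R}$ in absolute value.

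Put $\gamma=(\gamma_t)_{t\in\mathcal I}$. It suffices to show that $A(\gamma)$ has an inverse with entries at most $\exp(R^{4/3})$ in absolute value. Indeed, if $A(\gamma)\alpha=(\delta_{t0})_t$, then the polynomials $q_m=e^{-\Theta(m)/D}\sum_{m_s=m}\alpha_s\psi_s$ have the required properties, since $m_0=0$.

\medskip
\noindent\textbf{Step 1: Find a point where $G$ is not too small.}
In each variable, $G$ has the form considered in Lemma \ref{extract.lem}. Its part of frequency zero in all variables is $\prod_m\det(\psi_s(z_t))_{m_s=m_t=m}$, which equals one at $z=y$. Applying that lemma once in each variable gives $\theta\in[0,(4n+2)\pi]^{\mathcal I}$ with $|G(y+\ii\theta)|\ge e^{-CR}$.

Lemma \ref{cartan.lem}, applied to $\tau\mapsto G(y+\tau\theta)$, now gives a real point $y'$ with $\max_t|y'_t-t/D|\le C$ and $|G(y')|\ge e^{-CR\log R}$. Let $x$ be any real point with $\max_t|x_t-t/D|\le C_0$, and fix $\delta>0$. A second application, to $\tau\mapsto G(x+\tau(y'-x))$, gives a real point $b$ with
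\begin{equation}\label{base.eq}
\max_t|b_t-x_t|\le\delta,\qquad|G(b)|\ge e^{-CR\log R},
\end{equation}
where $C$ also depends on $\delta$.

\medskip
\noindent\textbf{Step 2: Treat random points.}
The vector $\gamma$ is uniform on a cube. Take its centre as $x$, and $\delta=\rho/2$. Write $\gamma=b+\tau(\zeta-b)$ with $\zeta$ on the boundary of the cube. Given $\zeta$, the variable $\tau\in[0,1]$ has density $\#\mathcal I\,\tau^{\#\mathcal I-1}\le CR$. Apply Lemma \ref{cartan.lem} to $\tau\mapsto G(b+\tau(\zeta-b))$ with $\eta=\exp(-2R^{1/4})$. We obtain
\[
|G(\gamma)|\ge\exp(-CR^{5/4}\log R)
\]
outside an event of probability at most $CR\eta\le\exp(-R^{1/4})$. Cramer's rule proves (a).

\medskip
\noindent\textbf{Step 3: Treat separated points.}
Suppose first that $E_m=\mathcal P_{\dim E_m-1}$ for all $m$. Let $\Delta(z)=\prod_{s<t}(z_t-z_s)$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC57,IZ80} states that, for real vectors $a$ and $z$, the determinant $\det(e^{a_sz_t})$ equals a positive constant depending only on the dimension times
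\[
\Delta(a)\Delta(z)\int\exp\operatorname{tr}\big(\operatorname{diag}(z)\,U\operatorname{diag}(a)\,U^*\big)\,dU,
\]
where $dU$ is Haar measure on the unitary group. Divide by $\Delta(a)$ and let $a_s\to m_s$. The left side tends to a nonzero constant multiple of
\[
\det\big(\psi_s(z_t)e^{m_sz_t}\big)=G(z)\exp\Big(\sum_tm_tz_t\Big).
\]
The integral is log-convex in $z$ by H\"older's inequality. Hence $\log|G|-\log\Delta$ is convex on the set of strictly increasing real vectors.

If $z$ has gaps at least $c$ and $\max_t|z_t-t/D|\le C$, then $|\log(D(z_t-z_s)/(t-s))|\le C/|t-s|$. So $\log\Delta$ varies by at most $CR\log R$ among such vectors. Take $b$ from \eqref{base.eq} with $x_t=t/D$ and $\delta=1/(8D)$. For a small constant $\eta>0$, the point $b'=b+\eta(b-\gamma)$ satisfies $\max_t|b'_t-t/D|\le1/(4D)$. Since $(1+\eta)b=b'+\eta\gamma$, convexity gives
\[
\eta\log|G(\gamma)|\ge(1+\eta)\log|G(b)|-\log|G(b')|-CR\log R\ge-CR\log R .
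\]
Thus $A(\gamma)^{-1}$ has norm at most $e^{CR\log R}$.

For spaces $E_m$ as in (b), start from this model, which has the same $\nu$ and $\Theta$, and replace each $\psi_s$ by a nearest element of $E_{m_s}$. The entries of $A(\gamma)$ change by at most $R^C\exp(-R^{3/2})$. The norm of the inverse therefore at most doubles, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{interp.lem}]
Put $R_j=\lfloor\br{\mu_j}^{1/4}\rfloor$ in case (R), and $R_j=\lfloor(\log\br{\mu_j})^{3/5}\rfloor$ in case (S). In both cases, for large $N_0$,
\begin{equation}\label{R.eq}
\log\br{\mu_j}\le CR_j^{5/3},\qquad R_j^{3/2}\le\br{\mu_j}^{3/8}.
\end{equation}
For each $j$, apply Lemma \ref{peak.lem} with $R=R_j$ to the spaces $E_{\mu_j+m}(\cdot+j/D)$ and the points $\gamma_{j+t}-j/D$. In case (R), it applies to all $j\in J=\Z$ outside an event of probability at most $\sum_j\exp(-R_j^{1/4})$. This sum tends to zero uniformly as $N_0\to\infty$, because $|\mu_j|\ge c|j|-C$. In case (S), we have $\exp(R_j^{3/2})=|j|^{o(1)}$. By \eqref{near.eq}, the lemma applies to all $j$ in a set $J=\{|j|\ge j_0\}$.

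Translate the resulting exponential sum back by $j/D$ and multiply it by $e^{\mu_jz-\Omega(\mu_j)}$. This gives $Q_j(z)=\sum_mq_{j,m}(z)e^{mz}$ with $q_{j,m}\in E_m$ and
\[
Q_j(\gamma_j)=\omega_j,\qquad Q_j(\gamma_i)=0\quad\text{for }0<|i-j|\le R_j .
\]
Let $B$ be the left side of \eqref{convex.eq} with $\mu=\mu_j$. It is the value at $m-\mu_j$ of the function $\Theta$ that belongs to the shifted spaces. We have
\[
-\Omega(\mu_j)-(m-\mu_j)\frac jD-\frac BD
=-\Omega(m)+(m-\mu_j)\Big(\frac{\nu(\mu_j)}{D'}-\frac jD\Big)-\Big(\frac1D-\frac1{D'}\Big)B .
\]
Since $D<D'$, Lemma \ref{peak.lem} and \eqref{convex.eq} yield
\begin{equation}\label{qjm.eq}
\|q_{j,m}\|\le C\br{\mu_j}^{2n}\exp\big(R_j^{3/2}-\Omega(m)-c(m-\mu_j)^2\big).
\end{equation}

Consider the matrix
\[
T_{ij}=\frac{\br{\mu_j}^{4n+1}Q_j(\gamma_i)}{\br{\mu_i}^{4n+1}\omega_i},\qquad i,j\in J .
\]
Its diagonal entries are one, and $T_{ij}=0$ for $0<|i-j|\le R_j$. For $|i-j|>R_j$ and large $N_0$, the estimates \eqref{local.eq}, \eqref{qjm.eq} and \eqref{R.eq} give
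\[
|T_{ij}|\le C\br{\mu_j}^{6n+1}\exp\big(R_j^{3/2}-c(i-j)^2\big)\le2^{-|i-j|-2}.
\]
By the Neumann series, $T$ has an inverse matrix whose rows have $\ell^1$ norm at most two. Given data $(y_i)$, put
\[
\alpha_j=\sum_{i\in J}(T^{-1})_{ji}\frac{y_i}{\br{\mu_i}^{4n+1}\omega_i},\qquad
q_m=\sum_{j\in J}\alpha_j\br{\mu_j}^{4n+1}q_{j,m}.
\]
Then $|\alpha_j|\le2$, and the equations in \eqref{interp.eq} hold. By \eqref{qjm.eq} and \eqref{R.eq},
\[
\|q_m\|e^{\Omega(m)}\le C\br m^{6n+1}\exp\big(\br m^{3/8}\big)\le\exp\big(\br m^{2/5}\big)
\]
for large $N_0$. Continuity follows from dominated convergence.
\end{proof}

\end{document}
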